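# BEST POSSIBLE RATES FOR GENERALIZED ISOTONIC REGRESSION ON A GRID

Claude

*Autonomous unpublished manuscript*

Robertson and Wright (1975) form an isotonic estimator by inserting any monotone, translation equivariant statistic into the max-min formula. We determine how fast such an estimator can converge at an interior point, given $n$ observations on a regular grid in $\beta$ dimensions. For normal errors and smooth regression functions with positive partial derivatives, the best rate is $n^{-2/(\beta+4)}$. For $\beta=1$ the rate $n^{-2/5}$ is attained by a single order statistic, although the averaging property limits the locally uniform rate to $n^{-1/3}$. This gain has an exact price. Let $\beta=1$ and $\gamma\ge\gamma'>0$, again with normal errors. A statistic that ignores the observation sites can give the rate $n^{-\gamma}$ at all increasing lines and $n^{-\gamma'}$ at all Lipschitz isotonic functions if and only if $2\gamma+\gamma'\le1$.

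**1. Introduction.** Robertson and Wright (1975) gave conditions for the consistency of max-min estimators built from general location statistics. Their theorems do not use the averaging, or Cauchy mean value, property of the mean and the median. We ask how accurate an estimator in this large class can be.

On the line, at a point of positive slope, the known rate is $n^{-1/3}$. See Brunk (1970) and Wright (1981) for means, Leurgans (1982) for slopes of convex minorants, Álvarez and Yohai (2012) for M-estimators, and Mösching and Dümbgen (2020) for quantiles. Bladt *et al.* (2026) study the Kaplan–Meier statistic, which lacks the averaging property. Under Lipschitz and hazard ordering conditions they obtain the same rate up to a logarithm. In $\beta$ dimensions, the max-min of means over rectangles has rate $n^{-1/(\beta+2)}$ when the partial derivatives are positive (Han and Zhang (2020)). Faster monotone estimators have been obtained by adding a smoothing step (Mukerjee (1988), Mammen (1991)) or by averaging over subsamples (Banerjee, Durot and Sen (2019)).

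Section 2 shows that the max-min formula can do the smoothing itself. We add to the mean a small offset that depends only on the number of values averaged. The formula then selects an essentially symmetric window of the right width. Section 3 contains the matching lower bounds. They concern fixed regression functions in finite-dimensional families, where least squares has rate $n^{-1/2}$ for normal errors, so they do not follow from minimax theory. Section 4 gives examples and relates the bounds to earlier ones.

**2. Attainable rates.** Let $T=[-1,1]^\beta$ have the coordinatewise order. We observe
$$X_i=m(i/N)+\varepsilon_i,\qquad i\in\{-N,\dots,N\}^\beta,\qquad n=(2N+1)^\beta,$$
where $m$ is isotonic and the errors are i.i.d. We often identify the site $i/N$ with its index $i$.

A statistic $M$ assigns a real number to each finite nonempty list of (site, value) pairs. Robertson and Wright require that:

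(a) $M$ is a Borel function of the values.

(b) $M$ is unchanged when the pairs are permuted.

(c) Adding a constant to all the values adds that constant to $M$.

(d) $M$ is nondecreasing in each value.

The averaging property, which we assume only where stated, is:

(e) The value of $M$ on two pooled lists lies between its values on the separate lists.

We call $M$ *site-free* if it depends on the values alone. Write $M(S)$ for $M$ applied to the observations with sites in $S$. The estimator at a site $t$ is
$$\hat m_n(t)=\max_{L\ni t}\ \min_{L'\not\ni t}M(L-L'),\tag{2.1}$$
where $L$ and $L'$ range over the upper layers (increasing subsets) of $T$. For $\beta=1$ this gives
$$\hat m_n(0)=\max_{0\le a\le N}\ \min_{0\le b\le N}M[-a,b].$$

We work at the origin for convenience. The statistics of this section depend on neither $n$ nor $m$, and they are unchanged by translating the sites. The proofs apply equally at any site bounded away from the boundary.

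Fix $\alpha>0$ and put $\sigma_j=4^{1-j(1+\alpha)}$. For $j\ge0$ and $4^j\le k<4^{j+1}$, define
$$g(k)=\begin{cases}-\sigma_j(k-2)/4,&k=4^j,\\ 0,&k=2\cdot4^j+1,\\ \sigma_j4^j/2,&\text{otherwise.}\end{cases}\tag{2.2}$$
In this range $-4^{-j\alpha}\le g(k)\le2\cdot4^{-j\alpha}$. Given $0<\sigma<\sigma_2$, choose $j$ with $\sigma_{j+1}\le\sigma<\sigma_j$, and set
$$A=A(\sigma)=4^j,\qquad \eta=\frac A{32}\min\{\sigma_j-\sigma,\ \sigma-\sigma_{j+1},\ \sigma_{j+1}\}.$$
Then $A\ge16$, $\eta\ge0$ and $4^{-\alpha}\le\sigma A^{1+\alpha}<4$.

The first lemma shows that, for a trend of $\sigma$ per step, the offset $g$ selects the window $[-A,A]$.

LEMMA 2.1. *Let $4A\le N$. Let $\mu(a,b)$, $0\le a,b\le N$, be nonincreasing in $a$ and nondecreasing in $b$, and suppose that*
$$|\mu(a,b)-\sigma(b-a)/2|\le\rho\qquad\text{for }a,b\le4A.$$
*Put $V(a,b)=\mu(a,b)+g(a+b+1)$.*

(i) *$V(A,A)\ge-\rho$, and $V(A,b)\ge\eta-\rho$ for $b\ne A$.*

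(ii) *For each $a$ there is $b(a)\in[0,2A]$ with $a+b(a)+1\ge A/4$ such that the following holds. If $A\le a\le2A$, then $b(a)=2A-a$ and $V(a,b(a))\le\rho-\sigma(a-A)$. For all other $a$, $V(a,b(a))\le\rho-\eta$.*

PROOF. (i) The first assertion holds because $g(2A+1)=0$. For $b\ne A$,
$$V(A,b)+\rho\ge\begin{cases}(\sigma_j-\sigma)A/2,&b\le3A-2,\\(\sigma-\sigma_{j+1})(2A-1)/2,&b=3A-1,\\(\sigma-\sigma_{j+1})A,&b\ge3A.\end{cases}$$
The first two lines follow directly from (2.2). The third uses $\mu(A,b)\ge\mu(A,3A)\ge\sigma A-\rho$, together with $g(k)\ge-(4A)^{-\alpha}=-\sigma_{j+1}A$ for $k\ge4A$. Each bound is at least $\eta$.

(ii) Choose $b(a)$ so that $k=a+b(a)+1$ is as in the table.

| Range of $a$ | $k$ | Upper bound for $V(a,b(a))-\rho$ |
|---|---|---|
| $a<A/4$ | $A/4$ | $-\sigma(A/8-3/2)$ |
| $A/4\le a<A$ | $A$ | $-(\sigma_j-\sigma)(A-2)/4$ |
| $A\le a\le2A$ | $2A+1$ | $-\sigma(a-A)$ |
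| $2A<a<4A$ | $4A$ | $-\sigma_{j+1}(2A-1)/2$ |
| $a\ge4A$ | $a+1$ | $-2(\sigma-\sigma_{j+1})A$ |

The first row uses $b-a\le A/4-1$ and $\sigma_{j-1}\ge4\sigma$. The second uses $b-a\le A/2-1$, and the fourth uses $b<a$. The last uses $\mu(a,0)\le\mu(4A,0)\le\rho-2\sigma A$ and $g(k)\le2\sigma_{j+1}A$. Since $A\ge16$, every bound except the third is at most $-\eta$. ∎

The *side* of a grid cube is the number of sites on an edge. Let $Z$ be the largest absolute average of the errors over grid cubes that contain the origin and have side at least $A/4$. If the errors are independent, with mean zero and variances at most $\nu$, then
$$EZ^2\le C_\beta\,\nu A^{-\beta}.\tag{2.3}$$
To see this, note that such cubes with side in $[\ell,2\ell)$ lie in $\{-2\ell,\dots,2\ell\}^\beta$. The sum over each is a signed sum of $2^\beta$ rectangular partial sums in that box. By the multiparameter Doob inequality (Wichura (1969)), the largest squared partial sum has expectation at most $4^\beta(4\ell+1)^\beta\nu$. Divide by $\ell^{2\beta}$ and sum over $\ell=A/4,A/2,A,\dots$.

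We first take $\beta=1$ and use the site-free statistic
$$M(x_1,\dots,x_k)=\bar x+g(k),\tag{2.4}$$
which satisfies (a) through (d). Max-min formulas for averages with offsets also occur in Chatterjee's (2024) representation of total variation denoising. There the intervals are nested and the offset involves a tuning parameter.

THEOREM 2.2. *Let $\beta=1$, let the errors have mean zero and finite variance $\nu$, and let $M$ be given by* (2.4).

(i) *Suppose $\alpha=1/4$ and $m(t)=m(0)+st+O(t^2)$ with $s>0$. Then $\hat m_n(0)-m(0)=O_p(n^{-2/5})$.*

(ii) *Suppose $0<\alpha\le1/2$, and put $\gamma=1/(2+2\alpha)$. Then $\hat m_n(0)-m(0)$ is $O_p(n^{-\gamma})$ for every line of positive slope, and $O_p(n^{2\gamma-1})$ for every Lipschitz isotonic $m$.*

THEOREM 2.3. *In Theorem* 2.2(i), *assume also that $m''(0)$ exists, and put $A=A(s/N)$. Along any sequence of $N$ for which $sA^{5/4}/N$ has a limit in $(4^{-1/4},4)$,*
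$$(2A+1)^{1/2}\Big[\hat m_n(0)-m(0)-\frac{m''(0)A^2}{6N^2}\Big]\to_d\mathcal N(0,\nu).$$

PROOFS. Let $\mu(a,b)$ be the average of $m(i/N)-m(0)$ over $-a\le i\le b$. It has the monotonicity required in Lemma 2.1. Every window used in that lemma contains the origin and has at least $A/4$ sites. Taking $a=A$ for a lower bound and $b=b(a)$ for an upper bound, we obtain
$$|\hat m_n(0)-m(0)|\le Z+\rho,\qquad\rho=\max_{|i|\le4A}|m(i/N)-m(0)-\sigma i|.\tag{2.5}$$

For (i), take $\sigma=s/N$. Then $A\asymp N^{4/5}$ and $\rho=O(A^2/N^2)$, and (2.3) gives the result. For a line of slope $s$ in (ii), the same choice gives $A\asymp N^{2\gamma}$ and $\rho=0$. For Lipschitz $m$, take $\sigma=1/N$. Then $\rho=O(N^{2\gamma-1})$, and $N^{-\gamma}\le N^{2\gamma-1}$ because $\gamma\ge1/3$.

In Theorem 2.3 we have $\eta\asymp\sigma A\asymp N^{-1/5}$, while $Z+\rho=O_p(N^{-2/5})$. Fix $0<\lambda<1$. With probability tending to one, $2(Z+\rho)<\min(\eta,\lambda\sigma A)$. On this event Lemma 2.1 shows that $b=A$ minimizes $M[-A,b]$. It also shows that $M[-a,b(a)]<M[-A,A]$ unless $A\le a\le A+\lambda A$. Hence
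$$M[-A,A]\le\hat m_n(0)\le\max_{0\le r\le\lambda A}M[-A-r,A-r].$$
The offset vanishes on these windows. Since $m$ is isotonic, the right side exceeds the left by at most
$$\frac1{2A+1}\max_{0\le r\le\lambda A}\sum_{i=1}^r(\varepsilon_{-A-i}-\varepsilon_{A+1-i}).$$
By Doob's inequality this has second moment at most $2\nu\lambda/A$. As $\lambda$ is arbitrary, $\hat m_n(0)$ differs from the mean of $X_{-A},\dots,X_A$ by $o_p(A^{-1/2})$. Taylor's formula and the central limit theorem complete the proof. ∎

For $\beta\ge2$ we let the statistic use the sites. Given a finite set $S$ of sites, let $h$ be the least sup-norm distance between two of them, with $h=1$ for a single site. Let $\ell(S)$ be the largest $\ell$ such that $S$ contains a cube $u+h\{0,\dots,\ell-1\}^\beta$. With $\alpha=\beta/4$, define
$$M(S)=g(\ell(S))+\min_Q\bar X_Q.\tag{2.6}$$
Here $Q$ ranges over these largest cubes, and $\bar X_Q$ is the mean of the observations in $Q$. Conditions (a) through (d) hold.

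THEOREM 2.4. *Let $\beta\ge2$ and let $M$ be given by* (2.6). *Suppose that the errors have mean zero and finite moments of all orders, and that $m\in C^2(T)$ has positive first partial derivatives on $T$. Then $\hat m_n(0)-m(0)=O_p(n^{-2/(\beta+4)})$.*

PROOF. Let $\sigma=N^{-1}\sum_q\partial_qm(0)$. Then $A\asymp N^{4/(\beta+4)}$, so
$$A^{-\beta/2}\asymp(A/N)^2\asymp n^{-2/(\beta+4)}.$$
Put $Q(a,b)=\{-a,\dots,b\}^\beta$ and $\mathbf 1=(1,\dots,1)$. Let $\mu(a,b)$ be the average of $m-m(0)$ over $Q(a,b)$. Lemma 2.1 applies with $\rho=O(A^2/N^2)$. Every set $S$ below contains neighboring grid sites, so $h=1/N$.

Given an upper layer $L\ni0$, let $a\le N$ be the largest integer with $-a\mathbf1\in L$. Put $b=b(a)$, and let $L'$ be the complement of $\{i\le b\mathbf1\}$. Then $S=L-L'$ contains $Q(a,b)$. Any cube in $S$ stays in $S$ when translated upward until its top corner is $b\mathbf1$. Therefore $\ell(S)=a+b+1$, and
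$$M(S)-m(0)\le V(a,b)+Z\le\rho+Z.$$
This bounds $\hat m_n(0)$ from above.

For the lower bound, take $L=\{i\ge-A\mathbf1\}$ and any upper layer $L'\not\ni0$. Then $S=L-L'$ contains $Q(A,0)$. Its largest cubes have the form $Q(A,b)+r$, where $b=\ell(S)-A-1\ge0$ and $r$ has nonnegative coordinates. If no coordinate of $r$ exceeds $A$, the cube contains the origin, and its mean is at least $m(0)+\mu(A,b)-Z$. Otherwise its mean is at least
$$m(0)+\mu(A,b)+cA/N-Z^*.$$
Here $c>0$ is a lower bound for the partial derivatives, and $Z^*$ is the largest absolute error average over all grid cubes of side at least $A$. The Marcinkiewicz–Zygmund inequality and a union bound give, for each $p\ge2$,
$$P[Z^*>cA/N]=O\big(N^{\beta+1}(A^{-\beta/2}N/A)^p\big)=O\big(N^{\beta+1}(A/N)^p\big).$$
This tends to zero when $p$ is large. By Lemma 2.1(i), $\hat m_n(0)\ge m(0)-\rho-Z$ with probability tending to one. ∎

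**3. Lower bounds.** In this section $M$ satisfies (a) through (d). It may depend on $n$ and on the error distribution. By (2.1), $\hat m_n(0)$ is a nondecreasing, translation equivariant function of the observations.

We assume that the errors have an absolutely continuous density with finite Fisher information $I$. The usual Hellinger bound then gives, for every vector $\xi$ and Borel set $D$,
$$|P[\varepsilon+\xi\in D]-P[\varepsilon\in D]|\le\tfrac12\Big(I\sum_i\xi_i^2\Big)^{1/2}.\tag{3.1}$$

The first result shows that the rates in Theorems 2.2(i) and 2.4 cannot be improved. It is a nonlinear, statistical analogue of the saturation of positive linear operators (Korovkin (1960)).

THEOREM 3.1. *Let $\beta\ge1$, and let $m_0$ and $m_1(t)=m_0(t)+\kappa|t|^2$ be isotonic, with $\kappa>0$. There is $c>0$, not depending on $M$ or $n$, such that for $\delta=cn^{-2/(\beta+4)}$,*
$$P_{m_0}[|\hat m_n(0)-m_0(0)|\ge\delta]+P_{m_1}[|\hat m_n(0)-m_1(0)|\ge\delta]\ge\tfrac12.$$

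PROOF. Put $y=m_0(0)=m_1(0)$ and $\xi_i=(2\delta-\kappa|i/N|^2)_+$. Then $m_1(i/N)-2\delta\ge m_0(i/N)-\xi_i$ for every $i$. By monotonicity, equivariance and (3.1),
$$P_{m_1}[\hat m_n(0)>y+\delta]\ge P_{m_0}[\hat m_n(0)>y-\delta]-\tfrac12\Big(I\sum\xi_i^2\Big)^{1/2}.$$
Also
$$\sum\xi_i^2\le4\delta^2\big(1+2N(2\delta/\kappa)^{1/2}\big)^\beta\le C\big(c^2+c^{(\beta+4)/2}\big),$$
which is at most $1/I$ for small $c$. ∎

One may take $m_0(t)=\sum_qt_q$ and $\kappa=1/4$. Both functions then satisfy the smoothness and slope conditions of Section 2.

The next result shows that Theorem 2.2(i) depends on giving up (e). Its proof uses the familiar localization of isotonic regression.

THEOREM 3.2. *Let $\beta=1$ and let $M$ also satisfy* (e). *Suppose that $m(t')-m(t)\ge s(t'-t)$ for $t<t'$, where $s>0$. There is $c=c(s,I)>0$ such that, with $\delta=cn^{-1/3}$ and $r=\lceil3\delta N/s\rceil$,*
$$P\Big[\max_{i\in\{-r,0,r\}}|\hat m_n(i/N)-m(i/N)|>\delta\Big]\ge\tfrac14$$
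*for all large $n$.*

PROOF. Suppose that all three errors are at most $\delta$, and put $y=\hat m_n(0)$. Then $\hat m_n(-r/N)<y<\hat m_n(r/N)$. We claim that $y$ equals
$$W=\max_{0\le a<r}\ \min_{0\le b<r}M[-a,b].$$

Let $u\le0$ be the largest index such that $M[u,w]\ge y$ for all $w\ge0$. Suppose $u\le-r$. Since $\hat m_n(-r/N)<y$, there is $v\ge-r$ with $M[u,v]<y$, and necessarily $v<0$. Property (e) then forces $M[v+1,w]\ge y$ for all $w\ge0$, contrary to the choice of $u$. Hence $u>-r$, and so $W\ge y$.

Under (e), the maximum and minimum in (2.1) may be interchanged (Robertson and Wright (1975, Section 2; 1980)). The reflected argument therefore gives $0\le v<r$ with $M[u,v]\le y$ for all $u\le0$. Thus $W\le y$, which proves the claim.

It remains to show that $p=P[|W-m(0)|\le\delta]$ is at most $3/4$. Now $W$ is an equivariant function of $2r-1$ observations. Shifting each by $3\delta$ and using (3.1), we see that the disjoint event $[|W+3\delta-m(0)|\le\delta]$ has probability at least $p-\frac32\delta(2rI)^{1/2}$. Hence $2p\le1+\frac32\delta(2rI)^{1/2}$, which is at most $3/2$ for small $c$. ∎

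We now come to the main lower bound, which shows that Theorem 2.2(ii) is sharp for every $\alpha$ in its range. Let $P_s$ refer to the line $m(t)=st$, and let $P_*$ refer to the broken line
$$m_*(t)=\max(t,4t).$$

THEOREM 3.3. *Let $\beta=1$, let the errors be standard normal, and let $M$ be site-free. Let $0<\delta_n\le\Delta_n$ with $\Delta_n\ln n\to0$. Suppose that $\hat m_n(0)=O_p(\delta_n)$ under $P_s$ for each fixed $s\in[2,3]$, and that $\hat m_n(0)=O_p(\Delta_n)$ under $P_*$. Then*
$$\liminf_{n\to\infty}n\,\delta_n^2\,\Delta_n>0.$$

We split the maximum in (2.1) according to how far the window extends to the left. For a positive integer $R\le N/40$, put $B=4R$ and
$$H=\max_{a\ge B}\min_bM[-a,b],\qquad K=\max_{a<B}\min_bM[-a,b].$$
Then $\hat m_n(0)=\max(H,K)$. Both $H$ and $K$ are nondecreasing and equivariant, and hence 1-Lipschitz in the sup norm.

The following lemma shows that the corner raises $H$ by an amount of order $R/N$. Monotonicity alone does not give this, since $m_*$ and the lines agree at the origin. The additional ingredient is a transposition argument of the kind used by Hollander, Proschan and Sethuraman (1977).

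LEMMA 3.4. *Let the errors be standard normal and let $M$ be site-free. Put $d=R/(2N)$ and $\zeta=\exp\{-N^2/(3200R^2)\}$. For $s\in[2,3]$ and real $y$,*
$$P_*[H>y+d]\ge P_s[H\ge y]-6R\zeta.$$

PROOF. Let $\varphi$ equal $0$ on $(-\infty,y-d]$, equal $1$ on $[y,\infty)$, and be linear in between. Put $G=\varphi\circ H$. Then $G$ is bounded and Lipschitz, with $0\le\partial_iG\le1/d$ almost everywhere. For a mean vector $\theta$, Gaussian integration by parts gives
$$w_i(\theta):=\frac{\partial}{\partial\theta_i}EG(\theta+\varepsilon)=E\,\partial_iG(\theta+\varepsilon)=E[\varepsilon_iG(\theta+\varepsilon)]\ge0.$$

Suppose that $|i|<R$, that $-B\le j\le-R$, and that $|\theta_i-\theta_j|\le20R/N$. We claim that
$$w_i(\theta)\le4w_j(\theta)+3\zeta/d.\tag{3.2}$$

Let $x'$ be the vector $x$ with coordinates $i$ and $j$ interchanged. Every window occurring in $H$ contains $j$. If the window also contains $i$, the interchange leaves $M$ unchanged, because $M$ is site-free and symmetric. If it does not, then by (d) $M$ is at least as large when $j$ carries the larger value. Consequently
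$$(G(x)-G(x'))(x_j-x_i)\ge0.$$
Let $\bar\theta$ be $\theta$ with its $i$th coordinate replaced by $\theta_j$. Under $\bar\theta$ the interchange preserves the distribution of $X$. Therefore
$$w_j(\bar\theta)-w_i(\bar\theta)=\tfrac12E_{\bar\theta}[(G(X)-G(X'))(X_j-X_i)]\ge0.$$

Put $z=|\theta_i-\theta_j|\le1/2$; we may assume $z>0$. Under either of the two laws, its likelihood ratio to the other exceeds $2$ with probability
$$P[z\varepsilon_0+z^2/2>\ln2]\le P[\varepsilon_0>1/(2z)]\le\zeta.$$
So $E_\theta f\le2E_{\bar\theta}f+\zeta$ whenever $0\le f\le1$, and the same holds with $\theta$ and $\bar\theta$ exchanged. Applying this to $d\,\partial_iG$ and $d\,\partial_jG$ gives
$$w_i(\theta)\le2w_i(\bar\theta)+\zeta/d\le2w_j(\bar\theta)+\zeta/d\le4w_j(\theta)+3\zeta/d,$$
which is (3.2).

Now consider, for $0\le\lambda\le1$,
$$\theta_i(\lambda)=(1-\lambda)si/N+\lambda\,(m_*(i/N)-2d),\qquad\psi(\lambda)=EG(\theta(\lambda)+\varepsilon).$$
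Since $|\theta_i(\lambda)-\theta_j(\lambda)|\le4|i-j|/N$, inequality (3.2) holds along this path. Since $m_*(t)-st\ge|t|$, we have $\theta_i'(\lambda)\ge(|i|-R)/N$. Let $w$ be the least of the $w_j(\theta(\lambda))$ for $-B\le j\le-R$. Discarding nonnegative terms,
$$\begin{aligned}N\psi'(\lambda)&\ge w\sum_{j=R}^{4R}(j-R)-(4w+3\zeta/d)\sum_{|i|<R}(R-|i|)\\&\ge\tfrac92R^2w-(4w+3\zeta/d)R^2\ \ge\ -3\zeta R^2/d.\end{aligned}$$
Thus $\psi(1)\ge\psi(0)-6R\zeta$. Finally, $\psi(0)\ge P_s[H\ge y]$, and equivariance gives $\psi(1)\le P_*[H>y+d]$. ∎

PROOF OF THEOREM 3.3. Suppose that $n\delta_n^2\Delta_n\to0$ along a subsequence. Multiply $\delta_n$ and $\Delta_n$ by a common factor that tends to infinity sufficiently slowly, and call the results $\delta$ and $\Delta$. Along the subsequence we then have $N\delta^2\Delta\to0$, $\Delta\ln N\to0$, and
$$p_n(s):=P_s[|\hat m_n(0)|>\delta]\to0\quad(2\le s\le3),\qquad q_n:=P_*[|\hat m_n(0)|>\Delta]\to0.$$

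Take $R=\lceil2N(\delta+\Delta)\rceil$. Then $R=o(N/\ln N)$, so $R\le N/40$ eventually and $R\zeta\to0$. Since $d\ge\delta+\Delta$ and $H\le\hat m_n(0)$, Lemma 3.4 with $y=-\delta$ gives $P_s[H\ge-\delta]\le q_n+6R\zeta$. It follows that
$$P_s[K\ge-\delta]\ge1-p_n(s)-q_n-6R\zeta.\tag{3.3}$$

The statistic $K$ uses only the observations with $i>-B$, so a slightly steeper line raises it. Put $\tau=\delta N/B\le1/16$. Let $\xi_i=4\delta$ for $-B<i<3B$, and $\xi_i=0$ otherwise. For all $i>-B$,
$$(s+\tau)i/N-3\delta\ge si/N-\xi_i.$$
Also $\sum\xi_i^2\le64\delta^2B$. By monotonicity, equivariance and (3.1), for $2\le s\le5/2$,
$$p_n(s+\tau)\ge P_{s+\tau}[K\ge2\delta]\ge P_s[K\ge-\delta]-4\delta B^{1/2}.$$
Combining this with (3.3),
$$p_n(s)+p_n(s+\tau)\ge1-q_n-6R\zeta-4\delta B^{1/2}.$$
The right side does not depend on $s$. It tends to one because $\delta^2B\le16N\delta^2\Delta+4\delta^2\to0$. But the integral of the left side over $[2,5/2]$ is at most $2\int_2^3p_n(s)\,ds$, which tends to zero by dominated convergence. This is a contradiction. ∎

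COROLLARY 3.5. *Let $\beta=1$, let the errors be standard normal, and let $\gamma\ge\gamma'>0$. The following are equivalent.*

(i) *Some site-free $M$ satisfying* (a) *through* (d) *has error $O_p(n^{-\gamma})$ at the origin for every line of positive slope, and error $O_p(n^{-\gamma'})$ there for every Lipschitz isotonic $m$.*

(ii) $2\gamma+\gamma'\le1$.

PROOF. Theorem 3.3 shows that (i) implies (ii). If (ii) holds, then $\gamma'\le1/3$. Theorem 2.2(ii) with $\alpha=\gamma'/(1-\gamma')$ gives the exponent $(1-\gamma')/2\ge\gamma$ for lines and $\gamma'$ for Lipschitz functions. ∎

**4. Examples.** We take $\beta=1$ in the three examples.

EXAMPLE 4.1. The weighted means, weighted medians and midranges treated by Robertson and Wright satisfy (e), so Theorem 3.2 applies to them. Their trimmed mean does not satisfy (e). It is site-free, however, as is every convex combination of order statistics, so Theorem 3.3 applies. With normal errors, a site-free statistic that keeps the rate $n^{-1/3}$ at $m_*$ cannot improve on that rate at all increasing lines. One that attains $n^{-2/5}$ at these lines cannot have error $o_p(n^{-1/5})$ at $m_*$.

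The closest earlier results are of a different kind. Banerjee, Durot and Sen (2019) showed that one particular estimator pays for its faster pointwise rate with a larger maximal risk. The bounds of Brown and Low (1996) and Cator (2011) hold for all estimators, but use alternatives that change with $n$. Derumigny and Schmidt-Hieber (2023) bound worst-case bias times worst-case variance below by a multiple of $1/n$ over a Lipschitz ball. Theorem 3.3 has the same form as their bound, but it needs only fixed lines and one fixed broken line.

EXAMPLE 4.2. The statistic (2.4) is not scale equivariant, and it can fall outside the range of its arguments. Neither feature is needed for the faster rate. Take $\alpha=1/4$, and let $M(x_1,\dots,x_k)$ be the order statistic of rank
$$r_k=\lceil k(1/2+g(k)/4)\rceil.$$
Since $-1\le g\le2$, we have $1\le r_k\le k$. This $M$ is site-free and satisfies (a) through (d). The resulting estimator commutes with all increasing transformations of the responses.

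Suppose the error distribution function $F$ is twice continuously differentiable near $0$, with $F(0)=1/2$ and $F'(0)>0$. No moments are assumed. Since $r_k/k\to1/2$, Hoeffding's inequality gives the exponential bound assumed in Theorem 2.2 of Robertson and Wright. We show that, for $m$ as in our Theorem 2.2(i),
$$\hat m_n(0)-m(0)=O_p(n^{-2/5}).$$

Put $y=m(0)+\lambda N^{-2/5}$ and $Y_i=4\cdot 1_{[X_i>y]}-2$. On a window of $k$ sites, $M>y$ if and only if fewer than $k(1/2+g(k)/4)$ of the values are at most $y$. This is equivalent to $\bar Y+g(k)>0$. Hence $\hat m_n(0)>y$ if and only if the estimator $\hat m_n^Y(0)$, computed from the $Y_i$ with (2.4), is positive.

The $Y_i$ are independent, with variances at most $4$ and with means nondecreasing in $i$. Take $\sigma=4F'(0)s/N$. For $|i|\le4A(\sigma)$,
$$EY_i=2-4F(y-m(i/N))=-4F'(0)\lambda N^{-2/5}+\sigma i+O(N^{-2/5}).$$
The constant in the remainder does not depend on $\lambda$ once $N\ge N(\lambda)$. Neither (2.3) nor (2.5) requires identically distributed errors. They show that $\hat m_n^Y(0)+4F'(0)\lambda N^{-2/5}$ has $L_2$ norm at most $CN^{-2/5}$. By Chebyshev's inequality, $\limsup P[\hat m_n(0)>y]\le C'/\lambda^2$ for $\lambda>0$, and $\limsup P[\hat m_n(0)\le y]\le C'/\lambda^2$ for $\lambda<0$. This proves the assertion.

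EXAMPLE 4.3. Theorem 3.3 fails if $M$ may use the sites. Let the errors be standard normal, fix $0<\alpha<1/2$, and put $\gamma=1/(2+2\alpha)$ and $\kappa=1/(3\gamma)<1$. Rank $k$ observations by site. Let $U$ be the mean of those whose ranks are within $k^\kappa$ of $(k+1)/2$; if some sites coincide, let $U=\bar x$. With $e_k=k^{-\kappa/2}\ln k$, define
$$M=\operatorname{median}\{U-e_k,\ \bar x,\ U+e_k\}+g(k).$$
Conditions (a) through (d) hold.

By a union bound, with probability tending to one, the error averages in $U$ and $\bar x$ are at most $e_k/2$ in absolute value on all windows with $k\ge N^{1/2}$. We work on this event. For a line we have $EU=E\bar x$, so $M$ agrees with (2.4) on these windows. The rate $n^{-\gamma}$ at increasing lines is therefore retained.

For $m_*$, put $A=A(1/N)$ and $A'=A(4/N)\le A$. Both are of order $N^{2\gamma}$. On windows with $k\ge A'/4$,
$$M=EU+g(k)+O(n^{-1/3}\ln n).$$
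Write $t=(b-a)/(2N)$ for the midpoint of the window $[-a,b]$. Then $t\le EU\le m_*(t)+4k^\kappa/N$. Lemma 2.1(i), with $\sigma=1/N$ and $\mu=t$, gives $\hat m_n(0)\ge-O(n^{-1/3}\ln n)$. For the reverse inequality we choose $b$ as follows.

- If $a<A'$, use the $b(a)$ of Lemma 2.1 for $\sigma=4/N$. Then $g(k)\le0$ and $4t+g(k)\le0$, so $m_*(t)+g(k)\le0$.
- If $A'\le a<4A$, let $4^j\le a<4^{j+1}$. Take $k=2\cdot4^j+1$ when $a\le2\cdot4^j$, and $k=4^{j+1}$ otherwise. Then $t\le0$ and $g(k)\le0$.
- If $a\ge4A$, take $b=0$. Then $EU=t$, and $t+g(k)\le0$ by Lemma 2.1 with $\sigma=1/N$.

In the first two cases $k\le4A$, so $k^\kappa/N=O(n^{-1/3})$. Hence $\hat m_n(0)=O_p(n^{-1/3}\ln n)$ under $P_*$. Since $\gamma>1/3$, the conclusion of Theorem 3.3 fails for this statistic.

We close with a question that remains open here. The statistic (2.6) uses the sites and may discard most of an irregular set, so it need not satisfy the exponential bound assumed by Robertson and Wright. We have not determined whether the rate $n^{-2/(\beta+4)}$ can be attained by a site-free statistic when $\beta\ge2$.

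## REFERENCES

[1] Álvarez, E. E. and Yohai, V. J. (2012). M-estimators for isotonic regression. *J. Statist. Plann. Inference* **142** 2351–2368.

[2] Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* **47** 720–757.

[3] Bladt, M., Henzi, A., van den Heuvel, B. and Ziegel, J. (2026). Survival isotonic distributional regression. arXiv:2608.02914.

[4] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[5] Brunk, H. D. (1970). Estimation of isotonic regression. *Nonparametric Techniques in Statistical Inference.* Cambridge Univ. Press. 177–195.

[6] Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17** 714–735.

[7] Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a pointwise formula. arXiv:2410.03041.

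[8] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

[9] Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* **48** 3251–3282.

[10] Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. *Ann. Statist.* **5** 722–733.

[11] Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan Publishing, Delhi.

[12] Leurgans, S. (1982). Asymptotic distributions of slope-of-greatest-convex-minorant estimators. *Ann. Statist.* **10** 287–296.

[13] Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* **19** 724–740.

[14] Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.* **14** 24–49.

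[15] Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.* **16** 741–750.

[16] Robertson, T. and Wright, F. T. (1975). Consistency in generalized isotonic regression. *Ann. Statist.* **3** 350–362.

[17] Robertson, T. and Wright, F. T. (1980). Algorithms in order restricted statistical inference and the Cauchy mean value property. *Ann. Statist.* **8** 645–651.

[18] Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Ann. Math. Statist.* **40** 681–687.

[19] Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* **9** 443–448.
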